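\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oJ}{\overline{J}}
\newcommand{\oL}{\overline{L}}

\begin{document}

\title{Strong Consistency of Rough Path Estimators for fOU Processes via Birkhoff's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Qian and Xu that the rough path estimator of the drift matrix of a multi-dimensional fractional Ornstein--Uhlenbeck process is strongly consistent. We apply Birkhoff's theorem to the rough integral itself. In the stationary regime its expectation is proportional to the length of the time interval, so the long time limit can be read off from an arbitrarily short interval. No variance estimate for this integral is needed, and the drift matrix need not be symmetric. We also recover the long time limit of the L\'evy area, pathwise stability, and consistency for high-frequency data. For the last of these it is enough that the step tends to zero and the horizon to infinity.
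\end{abstract}

\noindent\textbf{Keywords}. FOU processes, Non-geometric rough path, L\'evy area, Ergodic theorem, Strong consistency, High-frequency data.

\smallskip
\noindent\textbf{MSC[2020]}: 60L20, 60G22, 62F12, 62M09.

\section{Introduction}

Inference for a diffusion observed over a long period usually rests on two limit theorems: the ergodic theorem for time averages, and the martingale strong law for stochastic integrals. When the noise is a fractional Brownian motion (fBM), the integrals are no longer martingales, and moment estimates commonly take the place of the second theorem. We show that for a linear equation the ergodic theorem can do both jobs.

The fractional Ornstein--Uhlenbeck (fOU) process is the solution of
\begin{equation}\label{fou}
dX_t=-\Gamma X_t\,dt+\Sigma\,dB_t,\qquad X_0=x_0\in\R^d,
\end{equation}
where $B$ is a $d$-dimensional fBM with Hurst parameter $H$ and $\Sigma$ is invertible. The problem is to estimate the matrix $\Gamma$ from one path. For $d=1$, maximum likelihood was studied by Kleptsyna and Le Breton \cite{KLB02}, and least squares by Hu and Nualart \cite{HN10} and by Hu, Nualart and Zhou \cite{HNZ19a}. Marushkevych and Wallbrink \cite{MW26} recently treated likelihood methods in high dimension.

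For $\frac13<H\le\frac12$, Qian and Xu \cite{QX24} introduced an It\^o type rough path $\mathbf X$ above $X$, together with the estimator
\[
\widehat\Gamma_t^\top=-\Big(\int_0^tX_s\otimes X_s\,ds\Big)^{-1}\int_0^tX_s\otimes d\mathbf X_s .
\]
Their main result \cite[Theorem 4.6]{QX24} says that $\widehat\Gamma_t\to\Gamma$ almost surely when $\Gamma$ is symmetric and positive-definite. Most of the proof goes into showing that the Stratonovich L\'evy area of $X$ is $o(t)$. After diagonalizing $\Gamma$, they study the convexity and the two-dimensional variation of the fOU covariance, and bound the second moment of the area by a multiple of $t^{4H}$. Hypercontractivity, the Borel--Cantelli lemma and the Garsia--Rodemich--Rumsey inequality then give the almost sure limit for $H<\frac12$. The closest other result we know is due to Hu, Nualart and Zhou \cite{HNZ19b}. They prove strong consistency of the least squares estimator for dissipative nonlinear drifts, using Malliavin calculus and a maximal inequality for Skorohod integrals.

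Our proof has three steps. Summation by parts expresses the Stratonovich integral $\int X\otimes\circ\,dB$ through the iterated integral of $B$ and a Lebesgue integral (Lemma \ref{lem-formula}). For the stationary solution this integral has stationary increments, so its mean over $[0,1]$ is $h^{-1}$ times its mean over $[0,h]$. Letting $h\to0$ shows that this mean is exactly the growth rate of the It\^o correction (Proposition \ref{prop-mean}). Finally, Birkhoff's theorem turns the mean into an almost sure limit (Theorem \ref{thm-lln}). Apart from Birkhoff's theorem, the only substantial result we quote is the Coutin--Qian construction of the iterated integral of $B$, which is already needed to define the estimator.

The argument also gives somewhat more than the original. First, it applies whenever the eigenvalues of $\Gamma$ have positive real parts. This matters even for symmetric $\Gamma$, because reducing \eqref{fou} to $\Sigma=I$ replaces $\Gamma$ by $\Sigma^{-1}\Gamma\Sigma$. Second, the case $H=\frac12$ needs no separate treatment. Third, for $n$ observations with step $h$, the condition $nh^p\to0$ of \cite[Theorem 5.1]{QX24} can be dropped.

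Several ingredients are borrowed. The stationary fOU process is studied in \cite{CKM03}, and the use of ergodicity for Lebesgue time averages is standard in this subject \cite{HN10,NT14,HNZ19b,QX24}. The compatibility of Gaussian rough paths with time shifts is developed by Bailleul, Riedel and Scheutzow \cite{BRS17}. Averaging iterated integrals over consecutive blocks is familiar from the estimation of expected signatures \cite{LPV25,Sch26}. For $H=\frac12$ and non-symmetric drift, Friz, Gassiat and Lyons \cite{FGL15} found the growth rate of the area by It\^o calculus and the ergodic theorem. What we add is the combination of Birkhoff's theorem for the rough integral with the short time identification of its mean.

Section \ref{sec-rp} defines the rough integrals and gives a formula for them. Section \ref{sec-long} finds their long time limits. Strong consistency and pathwise stability are proved in Section \ref{sec-est}, and Section \ref{sec-hf} deals with high-frequency data.

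\section{Rough paths and It\^o integrals}\label{sec-rp}

Throughout, $H\in(\frac13,\frac12]$, $\Sigma$ is invertible, and $\Gamma$ is \emph{stable}, meaning that its eigenvalues have positive real parts. Thus, for some $K,c>0$,
\begin{equation}\label{stable}
|e^{-\Gamma r}|\le Ke^{-cr}\quad(r\ge0),\qquad \int_0^\infty\Gamma e^{-\Gamma r}\,dr=I .
\end{equation}
We use Euclidean norms for vectors and matrices, and write $a\otimes b=ab^\top$, $a^{\otimes2}=a\otimes a$ and $f_{s,t}=f(t)-f(s)$.

\subsection{The rough path of fBM}

We may take $B$ to be a two-sided fBM, realized as the coordinate process on the continuous paths $\omega:\R\to\R^d$ with $\omega(0)=0$. It is centered Gaussian with
\begin{equation}\label{cov}
\E[B_s\otimes B_t]=\tfrac12\big(|s|^{2H}+|t|^{2H}-|t-s|^{2H}\big)I,
\end{equation}
and its law is preserved by the shifts $\theta_s\omega=\omega(s+\cdot)-\omega(s)$.

\begin{thm}[Coutin and Qian \cite{CQ02}; see also {\cite[Chapter 15]{FV10}}]\label{thm-CQ}
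Let $B^{(m)}$ be the piecewise linear interpolation of $B$ on $2^{-m}\mathbb Z$. For every $T>0$, the integrals $\int_s^tB^{(m)}_{s,u}\otimes dB^{(m)}_u$ converge as $m\to\infty$ in the supremum norm over $0\le s\le t\le T$, almost surely and in $L^1$.
\end{thm}

The limit $\BB_{s,t}$ is the second level of the Stratonovich rough path of $B$. The following identities pass from the approximations to the limit:
\begin{gather}
\BB_{s,t}=\BB_{s,u}+\BB_{u,t}+B_{s,u}\otimes B_{u,t},\qquad
\BB_{s,t}+\BB_{s,t}^\top=B_{s,t}^{\otimes2},\label{chen}\\
\BB_{s,s+t}=\BB_{0,t}\circ\theta_s\qquad\text{for dyadic $s\ge0$ and all $t\ge0$.}\label{shift}
\end{gather}
The first of them is Chen's identity. Moreover,
\begin{equation}\label{meanB}
\E\sup_{0\le t\le1}|\BB_{0,t}|<\infty,\qquad \E\,\BB_{0,t}=\tfrac12t^{2H}I .
\end{equation}
Indeed, the diagonal entries of $\BB_{0,t}$ are $\frac12(B^i_t)^2$, and the off-diagonal entries of the approximations are centered by independence of the components. Note also that $B^*:=\sup_{[0,1]}|B|$ is in $L^2$, since $|B_t|^2=2\operatorname{tr}\BB_{0,t}$.

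\subsection{The It\^o correction}

Following \cite{QX24}, let
\[
\varphi(t)=\tfrac12t^{2H}I-H\Gamma\int_0^t\!\!\int_0^se^{-\Gamma(s-u)}\big(s^{2H-1}-(s-u)^{2H-1}\big)\,du\,ds .
\]
Substituting $r=s-u$ and differentiating gives
\[
\varphi'(t)=Ht^{2H-1}e^{-\Gamma t}+H\int_0^t\Gamma e^{-\Gamma r}r^{2H-1}\,dr,
\]
and therefore
\begin{equation}\label{Phi}
\lim_{t\to\infty}\frac{\varphi(t)}t=\Phi:=H\int_0^\infty\Gamma e^{-\Gamma r}r^{2H-1}\,dr .
\end{equation}
The It\^o rough path of $B$ has second level
\begin{equation}\label{ito}
\BB^{\text{It\^o}}_{s,t}=\BB_{s,t}-\Sigma^{-1}\varphi_{s,t}\Sigma .
\end{equation}
If $\Sigma$ commutes with $\Gamma$, this is $\BB_{s,t}-\varphi_{s,t}$, the definition in \cite{QX24}. This includes $\Sigma=\sigma I$, the case in which consistency is proved there. A general $\Sigma$ is handled in \cite[Section 4.1]{QX24} by passing to $\Sigma^{-1}X$. That process has drift matrix $\Sigma^{-1}\Gamma\Sigma$, whose correction function is $\Sigma^{-1}\varphi\Sigma$, so we again arrive at \eqref{ito}. See also Remark \ref{rem-Sigma}.

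\subsection{Rough integrals of fOU processes}

Let $\WW$ be $\BB$ or $\BB^{\text{It\^o}}$. Reading \eqref{fou} as a rough differential equation driven by $(B,\WW)$ defines a rough path $\mathbf X=(X,\XX)$, whose first level is the ordinary solution. By the definition of a solution \cite{LQ02}, $\XX$ satisfies Chen's identity, and $|\XX_{u,v}-\Sigma\WW_{u,v}\Sigma^\top|$ is bounded by a control raised to a power greater than one. (The iterated integrals involving time are of this order.) The first property makes $X_u\otimes X_{u,v}+\XX_{u,v}$ additive over adjacent intervals, so
\begin{equation}\label{exact}
\int_0^tX_s\otimes d\mathbf X_s=\sum_{[u,v]\in\cP}\big(X_u\otimes X_{u,v}+\XX_{u,v}\big)
\end{equation}
for \emph{every} partition $\cP$ of $[0,t]$. The second then gives
\begin{equation}\label{riemann}
\int_0^tX_s\otimes d\mathbf X_s=\lim_{|\cP|\to0}\sum_{[u,v]\in\cP}\big(X_u\otimes X_{u,v}+\Sigma\WW_{u,v}\Sigma^\top\big).
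\end{equation}
We denote this integral by $A_t$ in the Stratonovich case and by $S_t$ in the It\^o case. We also put
\[
L_t=\int_0^tX_s^{\otimes2}\,ds,\qquad
J_{s,t}=\lim_{|\cP|\to0}\sum_{[u,v]\in\cP}\big(X_u\otimes B_{u,v}+\Sigma\BB_{u,v}\big),\qquad J_t=J_{0,t},
\]
where $\cP$ now runs over partitions of $[s,t]$. Thus $J$ is the Stratonovich integral of $X$ against $B$. The next lemma is pathwise, so it allows a random initial value.

\begin{lem}\label{lem-formula}
The limit $J_{s,t}$ exists, is additive over adjacent intervals, and equals
\begin{equation}\label{J}
J_{s,t}=X_s\otimes B_{s,t}+\Sigma\BB_{s,t}-\Gamma\int_s^tX_r\otimes B_{r,t}\,dr .
\end{equation}
Furthermore,
\begin{equation}\label{chain}
A_t=J_t\Sigma^\top-L_t\Gamma^\top,\qquad
S_t=\big(J_t-\varphi(t)\Sigma\big)\Sigma^\top-L_t\Gamma^\top .
\end{equation}
\end{lem}

\begin{proof}
Insert $X_u=X_s+\Sigma B_{s,u}-\Gamma\int_s^uX_r\,dr$ into the sum defining $J_{s,t}$. By Chen's identity the sum becomes
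\[
X_s\otimes B_{s,t}+\Sigma\BB_{s,t}-\Gamma\int_s^tX_r\otimes B_{r^+,t}\,dr,
\]
where $r^+$ is the first point of $\cP$ in $[r,t]$. Continuity of $B$ gives \eqref{J}, and a limit of such sums is additive. For \eqref{chain}, insert $X_{u,v}=\Sigma B_{u,v}-\Gamma\int_u^vX_r\,dr$ into \eqref{riemann} and use \eqref{ito}.
\end{proof}

\section{Long time asymptotics of the rough integrals}\label{sec-long}

\subsection{Ergodicity and the stationary solution}

Birkhoff's theorem states that $n^{-1}\sum_{k<n}f\circ\theta^k\to\E f$ almost surely when $f\in L^1$ and $\theta$ is an ergodic measure-preserving map. We use it in the following standard form.

\begin{lem}\label{lem-erg}
The shift $\theta_1$ is ergodic. If a continuous process $(F_t)_{t\ge0}$ satisfies
\[
F_{n+t}=F_n+F_t\circ\theta_n\quad(n\in\mathbb N,\ t\ge0),\qquad
F^*:=\sup_{[0,1]}|F|\in L^1,
\]
then $F_t/t\to\E F_1$ almost surely as $t\to\infty$.
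\end{lem}

\begin{proof}
Ergodicity follows from the classical argument for Gaussian processes \cite{Mar49}. By \eqref{cov}, $\E[B_a\otimes(B_b\circ\theta_n)]=O(n^{2H-2})\to0$ for fixed $a,b$. As $B$ is Gaussian, it follows that $\E[f\cdot g\circ\theta_n]\to\E f\,\E g$ for bounded continuous functions $f,g$ of finitely many values of $B$. By density this holds for all $f,g\in L^2$, so invariant events have probability $0$ or $1$.

Birkhoff's theorem for $F_1$ gives $F_n/n\to\E F_1$. Applied to $F^*$, it gives $F^*\circ\theta_n/n\to0$. It remains to note that $|F_t-F_n|\le F^*\circ\theta_n$ for $n\le t\le n+1$.
\end{proof}

Taking $F=B$, and using that $(B_{-t})$ is also an fBM, we see that almost surely $|B_t|=O(1+|t|)$ on $\R$. Hence
\begin{equation}\label{stat}
\oX_t=\int_0^\infty\Gamma e^{-\Gamma r}\,\Sigma B_{t-r,t}\,dr,\qquad t\in\R,
\end{equation}
is continuous, grows at most linearly, and satisfies $\oX_{s+t}=\oX_t\circ\theta_s$. It solves the equation in \eqref{fou}: if $Y_t=\int_{-\infty}^te^{-\Gamma(t-u)}\Sigma B_u\,du$, then $\oX=\Sigma B-\Gamma Y=Y'$. By Minkowski's inequality $\oX_0\in L^2$, and then
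\[
\oX^*:=\sup_{[0,1]}|\oX|\le|\oX_0|+|\Gamma|\int_0^1|\oX_r|\,dr+|\Sigma|B^*\in L^2 .
\]
Let $\oL$ and $\oJ$ be the integrals $L$ and $J$ formed with $\oX$. From \eqref{J}, \eqref{shift}, \eqref{meanB} and $\oX^*B^*\in L^1$ we get
\begin{equation}\label{cocycle}
\oJ_{s+t}=\oJ_s+\oJ_t\circ\theta_s\quad(s\ge0\text{ dyadic},\ t\ge0),\qquad \sup_{[0,1]}|\oJ|\in L^1 .
\end{equation}
The same two properties clearly hold for $\oL$.

\subsection{The expectations}

\begin{prop}\label{prop-mean}
We have $\E\oJ_1=\Phi\Sigma$, and the matrix $C:=\E\oL_1=\E\oX_0^{\otimes2}$ is positive-definite.
\end{prop}

\begin{proof}
Let $h=2^{-k}$ with $k\in\mathbb N$. By \eqref{cocycle}, $\E\oJ_1=h^{-1}\E\oJ_h$. We take expectations of the three terms of \eqref{J} on $[0,h]$. By \eqref{stat} and \eqref{cov}, the first has mean
\[
\E[\oX_0\otimes B_h]=\frac12\int_0^\infty\Gamma e^{-\Gamma r}\big((r+h)^{2H}-r^{2H}-h^{2H}\big)\,dr\;\Sigma .
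\]
The second has mean $\frac12h^{2H}\Sigma$, which by \eqref{stable} cancels the contribution of $-h^{2H}$ above. The third has mean $O(h^{1+H})$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{key}
\E\oJ_1=\int_0^\infty\Gamma e^{-\Gamma r}\,\frac{(r+h)^{2H}-r^{2H}}{2h}\,dr\;\Sigma+O(h^H).
\end{equation}
The quotient lies between $0$ and $Hr^{2H-1}$, and tends to $Hr^{2H-1}$ as $h\to0$. Dominated convergence gives $\E\oJ_1=\Phi\Sigma$.

If $v^\top Cv=0$, then $v^\top\oX_t=0$ almost surely for each $t$, and the equation gives $v^\top\Sigma B_t=v^\top\Gamma\int_0^t\oX_r\,dr$. The two sides have $L^2$ norms $|\Sigma^\top v|\,t^H$ and $O(t)$. Letting $t\to0$ yields $v=0$.
\end{proof}

\subsection{Almost sure limits}

\begin{thm}\label{thm-lln}
For the solution $X$ of \eqref{fou}, almost surely as $t\to\infty$,
\[
\frac{L_t}t\to C,\qquad \frac{J_t}t\to\Phi\Sigma,\qquad \frac{S_t}t\to-C\Gamma^\top .
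\]
\end{thm}

\begin{proof}
Lemma \ref{lem-erg} and Proposition \ref{prop-mean} give the first two limits for $\oL$ and $\oJ$. The difference $\delta_t=X_t-\oX_t=e^{-\Gamma t}(x_0-\oX_0)$ decays exponentially. By the definition of $L$ and by \eqref{J},
\[
L_t-\oL_t=\int_0^t\big(\delta_r\otimes X_r+\oX_r\otimes\delta_r\big)\,dr,\qquad
J_t-\oJ_t=\delta_t\otimes B_t+\Gamma\int_0^t\delta_r\otimes B_r\,dr .
\]
Both are almost surely bounded in $t$, because $B$, $\oX$ and $X$ grow at most linearly. This proves the first two limits. The third follows from \eqref{chain} and \eqref{Phi}.
\end{proof}

Consistency will follow at once from this theorem. The limit of the L\'evy area \cite[Theorem 3.13]{QX24} is not needed for it, and comes out as a by-product.

\begin{cor}
Let $Q=\Sigma\Sigma^\top$. Almost surely $A_t/t\to D:=\Phi Q-C\Gamma^\top$, and $D$ is antisymmetric. If $\Gamma$ is symmetric and commutes with $Q$, then $D=0$ and $C=HQ\int_0^\infty r^{2H-1}e^{-\Gamma r}\,dr$.
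\end{cor}

\begin{proof}
The convergence follows from \eqref{chain}. As in \cite{FGL15}, we now take symmetric parts. By \eqref{chen}, the Stratonovich summand in \eqref{riemann} plus its transpose equals $X_v^{\otimes2}-X_u^{\otimes2}+o(v-u)$, uniformly on $[0,t]$. So $A_t+A_t^\top=X_t^{\otimes2}-x_0^{\otimes2}$, and $X_t^{\otimes2}/t\to D+D^\top$. Since $L_t=O(t)$, this limit is zero.

Under the additional assumptions, $\Gamma D=\Gamma\Phi Q-\Gamma C\Gamma$ is symmetric, so $\operatorname{tr}(D^\top\Gamma D)=0$. As $\Gamma$ is positive-definite, $D=0$, that is, $C=\Phi Q\Gamma^{-1}$.
\end{proof}

\section{The continuous rough path estimator}\label{sec-est}

\subsection{Strong consistency}

The rough path estimator of \cite{QX24} is defined, when $L_t$ is invertible, by
\begin{equation}\label{est}
\widehat\Gamma_t^\top=-L_t^{-1}S_t .
\end{equation}
It is also written there with a weight $Q^{-1}$, which cancels from the normal equation $Q^{-1}\widehat\Gamma_tL_t=-Q^{-1}S_t^\top$.

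\begin{thm}\label{thm-main}
Let $H\in(\frac13,\frac12]$ and $x_0\in\R^d$. Let $\Sigma$ be invertible, and let $\Gamma$ be symmetric and positive-definite or, more generally, stable. Then almost surely $L_t$ is invertible for all large $t$, and
\[
\widehat\Gamma_t\to\Gamma\qquad\text{as }t\to\infty .
\]
\end{thm}

\begin{proof}
The matrix $C$ is invertible by Proposition \ref{prop-mean}. By Theorem \ref{thm-lln}, so is $L_t$ for large $t$, and $-(L_t/t)^{-1}(S_t/t)\to C^{-1}C\Gamma^\top=\Gamma^\top$.
\end{proof}

\begin{rem}\label{rem-Sigma}
The conjugation in \eqref{ito} cannot be omitted. Without it, $\varphi(t)\Sigma$ becomes $\Sigma\varphi(t)$ in \eqref{chain}, and the same proof gives
\[
\widehat\Gamma_t^\top\to\Gamma^\top-C^{-1}(\Phi\Sigma-\Sigma\Phi)\Sigma^\top .
\]
For symmetric $\Gamma$, the matrix $\Phi$ is a positive multiple of $\Gamma^{1-2H}$. The bias then vanishes exactly when $H=\frac12$ or $\Gamma\Sigma=\Sigma\Gamma$, and in these cases the two corrections coincide.
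\end{rem}

\begin{rem}
Theorem \ref{thm-CQ} holds for all $H\in(\frac14,1)$. If \eqref{riemann} is taken as the definition of $S_t$, so does Theorem \ref{thm-main}. The only change is that for $H>\frac12$ the quotient in \eqref{key} is dominated by $H(r+1)^{2H-1}$.
\end{rem}

\begin{rem}
As in \cite{QX24}, the It\^o rough path is regarded as the observation. Qian and Xu point out that its second level depends on $\Gamma$, which is an obstacle in practice. Our proof does not address that issue.
\end{rem}

\subsection{Pathwise stability}

We next give a direct proof of the continuity statement \cite[Theorem 4.9]{QX24}.

\begin{thm}
Fix $T>0$, $x_0\in\R^d$ and $p\in(1/H,3)$. Among $p$-rough paths on $[0,T]$ started at $x_0$, those with $L_T$ invertible form an open set for the $p$-variation distance, and $\widehat\Gamma_T$ is continuous on this set. The fOU rough path belongs to it almost surely.
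\end{thm}

\begin{proof}
Convergence in $p$-variation implies uniform convergence at both levels. Hence $L_T$ and $S_T=x_0\otimes X_{0,T}+\XX_{0,T}$ are continuous, which proves the first assertion.

By self-similarity, $V_N=N^{2H-1}T^{-2H}\sum_{k<N}B_{kT/N,(k+1)T/N}^{\otimes2}$ has the law of $N^{-1}\sum_{k<N}B_{k,k+1}^{\otimes2}$, which tends to $I$ by Birkhoff's theorem. So $V_N\to I$ in probability, and almost surely along a subsequence. Fix a path for which this subsequence converges, and suppose $v^\top L_Tv=0$. Then $v^\top X$ vanishes on $[0,T]$. By \eqref{fou}, $w^\top B$ is Lipschitz there, where $w=\Sigma^\top v$. Thus $w^\top V_Nw=O(N^{2H-2})\to0$, which forces $w=0$ and $v=0$.
\end{proof}

\section{The estimator for high-frequency data}\label{sec-hf}

Suppose that the It\^o rough path $(X,\XX)$ is observed on the grid $0,h,\dots,nh$, where $h=h_n$. The discrete estimator of \cite{QX24} is
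\[
\widetilde\Gamma_n^\top=-\widetilde L_n^{-1}\sum_{\ell=0}^{n-1}\big(X_{\ell h}\otimes X_{\ell h,(\ell+1)h}+\XX_{\ell h,(\ell+1)h}\big),
\qquad \widetilde L_n=h\sum_{\ell=0}^nX_{\ell h}^{\otimes2}.
\]

\begin{thm}
Under the assumptions of Theorem \ref{thm-main}, if $h_n\to0$ and $nh_n\to\infty$, then $\widetilde\Gamma_n\to\Gamma$ almost surely.
\end{thm}

\begin{proof}
By \eqref{exact}, $\widetilde\Gamma_n^\top=-\widetilde L_n^{-1}S_{nh}$. Put $\tau=(n+1)h$. In view of Theorem \ref{thm-lln}, it suffices to show that $\widetilde L_n/\tau\to C$. Since $X_t^{\otimes2}-\oX_t^{\otimes2}$ decays exponentially, replacing $X$ by $\oX$ changes $\widetilde L_n$ by an amount that is almost surely bounded in $n$.

For $0<\varepsilon\le1$ let
\[
w_\varepsilon(t)=\sup_{t-\varepsilon\le u\le t}\big|\oX_u^{\otimes2}-\oX_t^{\otimes2}\big| .
\]
Then $w_\varepsilon(s+t)=w_\varepsilon(t)\circ\theta_s$ and $w_\varepsilon(1)\le2(\oX^*)^2\in L^1$, so Lemma \ref{lem-erg} applies to $\int_0^tw_\varepsilon(r)\,dr$. Once $h\le\varepsilon$, we have
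\[
\frac1\tau\Big|h\sum_{\ell=0}^n\oX_{\ell h}^{\otimes2}-\oL_\tau\Big|
\le\frac1\tau\int_0^\tau w_\varepsilon(r)\,dr ,
\]
and the right-hand side tends to $\E w_\varepsilon(1)$ almost surely. By continuity of $\oX$ and dominated convergence, $\E w_\varepsilon(1)\to0$ as $\varepsilon=1/k\to0$. Since $\oL_\tau/\tau\to C$, the theorem follows.
\end{proof}

\end{document}
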